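# Mediated Bidding Rings in Multi-Bid Periodic Double Auctions with Linear Supply: A Threshold at log\* N Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study periodic double auctions (PDAs) in which $N$ buyers procure fixed demands from a linear supply curve over $H$ rounds, with at most $B$ bids per buyer and round. When buyers have comparable sizes, the Markov policies proposed so far save only an $O(1/N)$ fraction of the one-shot cost. We determine how far this can be improved by a mediator who privately recommends bids but has no transfers or outside penalties.

Consider the average clearing price rule, a fixed $B\ge2$, and $N$ buyers with equal demands of at least $N^2$ units. For large $N$, we construct a Markov perfect correlated equilibrium that saves an $\Omega(1/(B\log B))$ fraction whenever $H\ge\log^*N+2$. We also prove matching lower bounds on cost. No horizon allows such an equilibrium to save more than $O(1/(B\log B))$, and the saving vanishes if $\log^*N-H\to\infty$. With a single bid and one extra unit-demand buyer, two rounds save about one eighth. In all these markets, the saving vanishes as $N$ grows under merit order dispatch and in every Markov perfect Nash equilibrium.

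## 1 Introduction

Wholesale energy for one delivery slot is often traded in a sequence of uniform-price auctions, called a periodic double auction. The extra rounds are valuable to buyers. In a single auction every unit costs as much as the most expensive cleared ask, whereas a lone buyer who works slowly up a linear supply curve pays about half as much. With many buyers this is hard to arrange, since each would like the others to do the waiting.

Manvi, Chandlekar and Subramanian [2024] model the PDA as a Markov game and propose Markov perfect Nash equilibrium (MPNE) policies in which one buyer waits. The same policies are proposed for every uniform clearing rule and every number of bids. On a linear supply curve, the fraction of the one-shot cost that they save is at most the largest market share.

We ask how much more a self-enforcing Markov policy can save. We keep their auction and allow bids to be recommended privately, so the solution concept is Markov perfect correlated equilibrium (MPCE). Throughout, supply is adequate and linear, quantities are whole units, the balancing price is high, and the players only buy. Our contributions are as follows.

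1. Under the average clearing price rule (ACPR), with one bid and two rounds, we give arbitrarily large markets with an MPCE that saves about $1/8$ (Theorem 1).
2. Under ACPR with fixed $B\ge2$, and for sufficiently many equal buyers with at least $N^2$ units each, we construct an MPCE that saves $\Omega(1/(B\log B))$ in $\log^*N+2$ rounds (Theorem 2).
3. We show that both correlation and the clearing rule matter. As market shares vanish, so does the saving of every MPNE, and of every MPCE under merit order dispatch (Theorem 3).
4. We show that in the markets of item 2 the number of rounds is optimal up to an additive constant, and the saving up to a constant factor (Theorem 4).

## 2 Related Work

Ghosh et al. [2020] analyze single-shot double auctions under ACPR. Manvi and Subramanian [2023] treat the multi-round game for buyers, and Manvi et al. [2024] extend it to prosumers and general uniform rules. Their policies have one price setter, as in von der Fehr and Harbord [1993]. Dana and Williams [2022] show in a posted-price model that competition can prevent intertemporal price discrimination. We know of no earlier result on correlated equilibria of PDAs.

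The closest ideas come from single-item auctions. Kawai, Nakabayashi and Ortner [2024] show that a cartel can deter undercutting by keeping a random winning bid secret. Ortner, Sugaya and Wolitzky [2024] show that mediation sustains high prices even with very small penalties. Our construction uses both ideas. Here, however, the penalties must be generated by the remaining rounds of the same procurement, and deviations must be detected from outstanding demands alone.

Using end-game equilibria as rewards goes back to Benoît and Krishna [1985], and Conlon [1996] amplifies small incentives over a finite horizon. Feldman, Lucier and Nisan [2016] show that low prices unravel in correlated equilibria of a first-price auction. Our lower bounds use a quantitative form of that argument, in which the deviator must first free some of her bids.

## 3 Market Clearing Mechanism

Buyer $i\in[N]$ needs $d_i$ whole units, and equal demands are allowed. Let $D=\sum_i d_i$ and $d=\max_i d_i$. The supply curve has one unit at each price $1,2,\dots,p_{\max}$, where $p_{\max}>D$. Uncleared asks carry over to the next round.

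In a given round, let $r_i$ be the outstanding demand of buyer $i$ and let $T=\sum_i r_i$. She places at most $B$ bids, with real prices in $[0,p_{\max}]$ and integer quantities totalling at most $r_i$. The **margin** of a bid is $D$ minus its price. Following Manvi et al. [2024], bids are sorted by increasing margin, with larger quantities first among ties. Remaining ties follow a fixed order of the buyers.

List the bid units in this order, with margins $t_1\le t_2\le\cdots$. The $j$th remaining ask costs $D-T+j$, so unit $j$ clears exactly when $t_j\le T-j$. Suppose $Q$ units clear, of which buyer $i$ receives $q_i$. Write $R=T-Q$ for the demand left over. The last cleared ask then has price $D-R$. The owner of the last cleared bid is the **pivot**.

**Definition 1.** A *uniform clearing rule* charges a price $D-\mu$ between the last cleared ask and the last cleared bid. That is, the **discount** $\mu$ lies in $[t_Q,R]$. If nothing clears, there is no pivot and we put $\mu=0$.

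**The $k$-double auction:** Here $\mu=\kappa t_Q+(1-\kappa)R$, where $\kappa=1-k$ is the weight on the bid. ACPR is the case $\kappa=1/2$.

**Merit order dispatch:** The price is a dual solution of the dispatch program. It is at most the cheapest rejected ask, so $\mu\ge R-1$.

Primes will denote outcomes after one buyer $i$ changes her bids.

**Lemma 1.**

(a) Cleared units have margin at most $R$, and rejected units have margin above $R-1$. Units with margin at most $0$ always clear.

(b) $|R'-R|\le r_i$.

(c) If $q_i'\le q_i$, then all cleared units of other buyers still clear, and $R\le R'\le R+q_i-q_i'$. In particular, $q_i'=q_i$ leaves the allocation unchanged. If moreover $i$ was not the pivot, then $\mu'\ge\mu$ in a $k$-double auction.

*Proof.* (a) We have $t_Q\le R$ and $t_{Q+1}>R-1$. If any unit is rejected, then $R\ge1$.

(b) Start from the others' list and insert at most $r_i$ units. The $j$th margin does not increase, and the new $(j+r_i)$th margin is at least the old $j$th. So $Q$ rises by between $0$ and $r_i$, whatever she bids.

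(c) If $R'<R$, a previously rejected unit of another buyer now clears. Its margin exceeds $R-1\ge R'$, contradicting (a). The others' cleared units form a prefix of their own list. If this prefix shrank, then $R'\ge R+1$ and a unit of margin at most $R$ would be rejected, again contradicting (a). Finally, if $i$ was not the pivot, neither $t_Q$ nor $R$ falls. ∎

## 4 The Markov Game Structure

The state $s=(r_1,\dots,r_N)$ also determines the remaining asks. A buyer is **active** if $r_i>0$. Units outstanding after round $H$ cost the balancing price $\Upsilon>2D$.

The **saving** on a unit is $D$ minus its cost, so minimizing cost is the same as maximizing saving. Two facts hold under any play. First, no unit bought in the current round or later saves more than the current $R$. Second, the total saving from a state is at most $T^2/2$, since each unit costs at least its ask.

**Definition 2.** A *Markov policy* assigns a distribution over bid profiles to each state $s$ and each number $h$ of rounds left. A profile is drawn afresh in every round, and each buyer is told only her own bids. Let $V_i^h(s)$ be her expected saving when all obey.

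The policy is an **MPCE** if, at every $(h,s)$, no buyer can increase her expected current saving plus continuation value by changing her bids as a function of her recommendation. It is an **MPNE** if the recommendations are also independent.

By backward induction, deviations over several rounds are then unprofitable too. The **relative saving** is
$$\sigma=D^{-2}\sum\nolimits_i V_i^H(d_1,\dots,d_N),$$
so the expected total cost is $(1-\sigma)D^2$.

**Lemma 2.** In an MPCE, $0\le V_i^h(s)\le r_i\,\mathbb E R$ for $h\ge1$. In the last round, $R=0$ almost surely.

*Proof.* Bidding for everything at margin $0$ guarantees a nonnegative saving, and no unit saves more than $R$. In the last round the total saving is at most $TR-(\Upsilon-D)R$. This is zero if $R=0$ and negative otherwise. ∎

In particular, a one-shot auction costs $D^2$. Below, $\log$ has base two, $\log^{(l)}$ is its $l$-fold iterate, and $\log^*x$ is the least $l$ with $\log^{(l)}x\le1$.

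## 5 Equilibria of the Markov Game

### 5.1 A fallback policy

We need an equilibrium at every state. We take the one-price-setter structure from Manvi et al. [2024]. Their price setter advances one ask per round, which need not be a best response when asks are small. We therefore re-optimize her bid and do not rely on their equilibrium theorem.

A lone buyer with $r$ units and $h$ rounds can save at most
$$S_h(r)=\max_{x_1+\dots+x_h=r}\ \sum_{a<b}x_ax_b\ \le\ \Big(1-\frac1h\Big)\frac{r^2}{2},$$
where the $x_a$ are nonnegative integers. Leaving units unbought does not help, because $\Upsilon>2D$. Nearly equal parts attain the maximum.

**Leader policy:** Let $r_{\max}=\max_i r_i$. An active buyer is *eligible* if $r_i=r_{\max}$ or $2(r_i-1)\ge r_{\max}$. If some eligible buyer's demand differs from everyone else's, the first such buyer leads. Otherwise, a uniformly random buyer with demand $r_{\max}$ leads.

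The leader $b$ bids for $r_b$ units at margin $\rho=r_b-\lceil r_b/h\rceil$. Everyone else bids for her whole demand at margin $0$. Note that $(1-1/h)(r_b-1)\le\rho<r_b$.

**Lemma 3.** Suppose a Markov policy uses the leader policy whenever only one buyer is active. Wherever it uses the leader policy, the leader's value is $S_h(r_b)$, each other buyer's value is $r_i\rho$, and no deviation is profitable.

*Proof.* The leader receives $\lceil r_b/h\rceil\ge1$ units and the others are fully served. Hence $t_Q=R=\rho$, which gives the values. The others clear whatever the leader does, so she cannot exceed $S_h(r_b)$.

Suppose another buyer $i$ deviates. If $R'\le\rho$, she saves at most $r_i\rho$. If $R'>\rho$, everyone else is fully served by Lemma 1(a), so she saves at most $S_h(r_i)$. This is zero if $r_i\le1$. Otherwise eligibility gives $r_i\le2(r_b-1)$, and hence $S_h(r_i)\le r_i\rho$. ∎

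### 5.2 Single bid case

The next example shows the basic device. A one-unit bid, the **marker**, is placed exactly at a secret crossing point. A buyer who takes more than her share displaces it, and the price jumps.

**Theorem 1.** Consider ACPR with $B=1$ and $H=2$. Let an even number $n\ge50$ of buyers have demand $d$, a multiple of $5$, and let one more buyer have demand $1$. There is an MPCE with $\sigma\to1/8$ as $n\to\infty$.

*Proof.* Let $Y=nd/10\ge5d$ and $a=4d/5$. In the initial state, the mediator tosses a fair coin. In the high scenario all $n$ large buyers are *patient*. In the low scenario a uniformly random half are.

Patient buyers bid for $a$ units at margin $0$, and the other large buyers bid for $d$ units at margin $0$. The small buyer bids at margin $2Y$ in the high scenario and $Y$ in the low one. Thus $\mu=R\in\{Y,2Y\}$. The leader policy is used elsewhere, so second-round savings are zero. We get $\sigma\to\frac12(0.1\cdot0.9+0.2\cdot0.8)=\frac18$.

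A buyer who is assigned $q$ units and takes $q-z$, with $z\ge0$, saves at most $(q-z)(R+z)\le qR$. This settles all fully served buyers.

A patient buyer gives the high scenario probability $2/3$, so obeying is worth $4dY/3$. Suppose she instead bids at margin $t$. Whenever she obtains more than $a$ units, Lemma 1(a) shows that the marker is rejected and $R'\le R$. Her discount is then at most $(t^+ +R)/2$. There are three cases.

- If $t>Y+d$, she obtains nothing in the low scenario. She expects at most $\frac23\cdot2dY=4dY/3$.
- If she obtains more than $a$ in the low scenario, then $t\le Y$, and she does so in the high scenario too. She expects at most $\frac13dY+\frac23\cdot\frac32dY=4dY/3$.
- Otherwise she gains nothing in the low scenario. Exceeding $a$ in the high scenario saves at most $d(3Y+d)/2\le2aY$, so she gains nothing there either. ∎

### 5.3 Multiple bid case

A second bid breaks this example. A patient buyer can obey with one bid and add another that clears only in the high scenario. We prevent this by giving all her spare bids a job. They become one-unit **check bids**, whose absence shows in the next state and costs her a continuation reward. We will see that a reward of relative size $\alpha$ supports a saving of order $1/\log(1/\alpha)$. That saving is in turn the reward for the preceding round.

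Fix a $k$-double auction with $\kappa\in(0,1]$, and fix $B\ge2$. Let $N$ buyers each have demand $d\ge N^2$. Let $H\ge3$ and $K=\min\{H-2,\log^*N\}$. Put $\alpha_0=1/(5N)$, and for $1\le l\le K$ put
$$L_l=\Big\lceil\log\frac{128B}{\alpha_{l-1}}\Big\rceil,\qquad M_l=BL_l,\qquad \alpha_l=\frac{\kappa}{1000M_l}.$$
With $\omega=\log(256000B^2/\kappa)$, we have $L_1\le\log N+\omega$ and $L_{l+1}\le\log L_l+\omega$. Since $\log(x+2\omega)\le\log x+\omega$ for $x\ge1$, induction gives
$$L_l\le\log^{(l)}N+2\omega.\tag{1}$$

For $0\le l\le K$, round $K-l+1$ has **level** $l$. A state in that round is **good** if it has $n\ge N/3^{K-l}$ active buyers, all with the same demand
$$r\ge d\prod_{l<l'\le K}\frac{\kappa}{80M_{l'}}.$$
The initial state is good. The mediator uses the following policy in good states of level $l\ge1$, and the leader policy everywhere else.

**Ring policy:** Write $M=M_l$ and $\alpha=\alpha_{l-1}$, and set
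$$g=\Big\lfloor\frac{n-1}{2M}\Big\rfloor,\qquad w=\Big\lfloor\frac{\kappa r}{72M}\Big\rfloor,\qquad \Delta=\frac{gw}{3}.$$
For each scenario $j\in[M]$, define
$$m_j=(M+j)g,\qquad w_j=w+(B-j)^+,\qquad a_j=r-w_j,\qquad R_j=m_jw_j.$$
The mediator draws $j$ with probability proportional to $2^{-j/B}/m_j$. It chooses $m_j$ patient buyers and one other buyer, the *setter*, uniformly among the active buyers.

- A patient buyer bids for $a_1$ units at margin $0$. She also places one check bid at each margin $R_1+\Delta,\dots,R_{B-1}+\Delta$.
- The setter bids for $r-1$ units at margin $0$, and places the marker at margin $R_j$.
- Every other active buyer bids for $r$ units at margin $0$.

A patient buyer's recommendation does not depend on $j$, so her posterior is proportional to $2^{-j/B}$.

By (1), every $M_l$ is $O(\log N)$, and $K\le\log^*N$. So for large $N$, all good states have $n\ge\sqrt N$ and $r\ge N^{3/2}$. For large $N$, those of level $l\ge1$ also satisfy
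$$Mg\ge\frac n3,\qquad w\ge\frac{\kappa r}{80M}\ge N^{3/2},\qquad \Delta\ge2r,\qquad \alpha w\ge2B,\qquad \alpha_ln\ge\frac12.\tag{2}$$
It follows that $w_j\le2w\le r/10$, that $R_j\ge Mgw\ge6\Delta$, and that
$$R_{j+1}-R_j\ge gw-n\ge2\Delta.\tag{3}$$

**Lemma 4.** For large $N$, all active buyers in a good state of level $l$ with $h$ rounds left have the same value. It is at least $(1-1/h)r^2/2+\alpha_lnr^2$, and for $l\ge1$ it is at least $2\alpha_lnr^2$.

*Proof.* At level $0$ we have $h\ge2$ and the leader is uniformly random. By Lemma 3, the value is at least $(1-1/n)(1-1/h)r(r-1)\ge0.9(1-1/h)r^2$. This exceeds $(1-1/h)r^2/2$ by at least $r^2/5\ge\alpha_0nr^2$.

At level $l\ge1$, consider scenario $j$. By (3), exactly the check bids with index below $j$ clear. So each patient buyer receives $a_j$ units, the marker clears last, and $\mu=R=R_j$. The next state is good by (2), and the values are equal by symmetry. In this round alone, every active buyer saves at least $0.9r\cdot Mgw\ge2\alpha_lnr^2$. Now use $\alpha_ln\ge1/2$. ∎

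**Equilibrium analysis:** It remains to check all deviations from the ring policy.

**Theorem 2.** Fix $\kappa\in(0,1]$ and $B\ge2$. For all sufficiently large $N$, all $d\ge N^2$ and all $H\ge3$, the policy above is an MPCE of the market with $N$ buyers of demand $d$, and
$$\sigma\ge\frac{\kappa}{500B\,(\log^{(K)}N+2\omega)}.$$
In particular, $\sigma=\Omega\big(\kappa/(B\log(B/\kappa))\big)$ when $H\ge\log^*N+2$.

*Proof.* The bound follows from Lemma 4 and (1). By Lemma 3, we need only consider good states of level $l\ge1$.

In scenario $j$, any deviation has $|R'-R_j|\le r$. By (2), (3) and Lemma 1(a), the marker is the only bid of another buyer whose status can change. If the deviator receives more than her assigned quantity, the marker is rejected, since otherwise $R'$ would fall below its margin. In that case $R'\le R_j$.

*Non-patient buyers.* Suppose such a buyer is left with $z\ge0$ units, so that $R'=R_j+z$. Under the leader policy these units are worth at most $r\le R'/2$ each. In a good state they are worth at most $R'/2$ each, by symmetry and the bound $R'^2/2$ on total saving. Her total is therefore at most
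$$(r-z)(R_j+z)+z(R_j+z)/2\le rR_j,$$
which is what obedience gives.

*Patient buyers.* Fix a deviation, and let $q(j)$ be the quantity it obtains in scenario $j$. A unit cleared in scenario $j$ has margin at most $R_j+r\le R_{j+1}-r-1$, so it clears in scenario $j+1$. Thus $q(j)$ is nondecreasing. Put $G=8Mgw^2$, so that $w_jR_j\le G$. Each scenario is of one of three kinds.

**(i) Matching: $q(j)=a_j$.** The allocation is unchanged and $\mu'\le R_j$, so she gains nothing. Also, none of her bids is partially cleared. Such a bid would have at least two units and margin at most $R_j$, so it would precede the marker, which clears. Hence $a_j$ is the total size of an initial segment of her bids.

**(ii) Detected: $q(j)\ne a_j$ and $q(j)\le r-w$.** Write $q(j)=a_j-z$, so she is left with $w_j+z\ge w$ units. Every other buyer is left with $0$, $1$ or $w_j$ units, and at least two have $w_j$. The next state is therefore not good, and she is its leader.

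Let $\chi=1-1/(h-1)$. If $z>0$, then, since $R_j\ge r$, her total is at most
$$(a_j-z)(R_j+z)+\chi(w_j+z)^2/2\le a_jR_j+\chi w_j^2/2.$$
If $z<0$, then $|z|<B$, and her total is at most $(a_j+B)R_j+\chi w_j^2/2$. By Lemma 4, obedience gives at least $a_jR_j+\chi w_j^2/2+\alpha w_jR_j$. So she loses at least
$$(\alpha w-B)R_j\ge\alpha Mgw^2/2=\alpha G/16.$$

**(iii) Greedy: $q(j)>r-w$.** Since $R'\le R_j$, she gains at most $w_jR_j\le G$. Call $j$ *covered* if one of her margins lies in $(R_j-\Delta,R_j]$.

If $j$ is not covered, every cleared margin is at most $R_j-\Delta$, so $\mu'\le R_j-\kappa\Delta$. The next state is not good, so her remaining units are worth at most $r\le R_j-\kappa\Delta$ each. As $\kappa r\ge72Mw$, she gains at most $G-\kappa\Delta r\le-2G$.

We now add up over scenarios. If none is greedy, she does not gain. Otherwise the greedy scenarios are $J,\dots,M$ for some $J$, and at most $B$ of them are covered. Let $W_j=\sum_{x=j}^{\infty}2^{-x/B}$, so that $W_{j+B}=W_j/2$ and $W_1\le2B$. With weights $2^{-j/B}$, her gain over the greedy scenarios is at most
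$$3G(W_J-W_{J+B})-2G(W_J-W_{M+1})=G\,(2W_{M+1}-W_J/2).\tag{4}$$
If $J\le B$, this is nonpositive because $M\ge3B$.

Suppose $J>B$. If scenarios $1,\dots,B$ were all matching, then $a_1<\dots<a_B$ would all be sizes of initial segments of her at most $B$ bids. She would then bid for exactly $a_B=r-w$ units and could never be greedy. So some $j\le B$ is detected, with weighted loss at least $\alpha G/32$. Meanwhile (4) is at most
$$2GW_{M+1}\le4BG\,2^{-L_l}\le\alpha G/32.$$
The deviation is therefore unprofitable. ∎

## 6 Lower Bounds on Procurement Cost

An upper bound on $\sigma$ is a lower bound on the cost $(1-\sigma)D^2$. The theorems of this section hold for arbitrary demand profiles. By Lemma 2 we may assume that $h\ge2$ rounds are left. A deviation that uses only nonnegative margins then always yields a nonnegative total.

### 6.1 Merit order dispatch and Nash equilibria

The total saving from a state is at most $(T-R)R+R^2/2$. Hence
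$$\mathbb ER^2\le2\Big(T\,\mathbb ER-\sum\nolimits_iV_i^h(s)\Big).\tag{5}$$

**Theorem 3.** Let $\eta=d/D$. For all $B$ and $H$, the following hold.

1. Under merit order dispatch, every MPCE has $\sigma\le2\eta+\sqrt{2/D}$.
2. Under any uniform clearing rule, every MPNE has $\sigma=O\big((\eta\log(2/\eta))^{1/4}\big)$.

*Proof.* By Lemma 2, $\sigma\le\mathbb ER/D$ in the initial state.

**Proof of statement 1:** Let buyer $i$ bid for everything at margin $0$. The others' rejected units stay rejected, so $\mu'\ge R-(r_i-q_i)-1$. Summing over buyers and applying (5) gives $(\mathbb ER)^2\le2d\,\mathbb ER+2D$.

**Proof of statement 2:** We use the inequality of McDiarmid [1989]. If a function $f$ of independent variables changes by at most $r_i$ when variable $i$ changes, then $\Pr[f\le\mathbb Ef-z]\le\exp(-2z^2/\sum_ir_i^2)$.

By Lemma 1(b), it applies to $R$. For $z=D\sqrt{\eta\ln(2/\eta)}$ the probability is at most $\eta$. So a bid for everything at margin $(\mathbb ER-z-2d)^+$ clears with probability at least $1-\eta$. This gives $V_i^H\ge r_i(\mathbb ER-z-3d)$, and (5) gives $(\mathbb ER)^2\le2D(z+3d)$. ∎

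### 6.2 Correlated equilibria with multiple bids

Fix an MPCE of a $k$-double auction with $B\ge2$, and let
$$\delta=\max\{d,N\}/D.$$
From now on, divide quantities and margins by $D$, and savings by $D^2$. One unit has size $u=1/D$, and we have $T\le1$, $r_i\le\delta$ and $Nu\le\delta$. By Lemma 1, a deviator's unit clears whenever its margin is at most $(R-2\delta)^+$.

**Lemma 5.** At every state, $\sum_iV_i^h(s)\le\sqrt{2/B}\;T^2+2\sqrt{B\delta}$.

*Proof.* A buyer with at least $B$ units can bid for one unit at each margin $jT/B$, for $1\le j<B$, and for the rest at margin $0$. Together with $V_i^h\ge0$, this gives
$$V_i^h(s)\ge(r_i-Bu)^+\,\mathbb E(R-2\delta-T/B)^+.$$
By (5), $(\mathbb ER)^2\le2T^2/B+4B\delta$. Now apply Lemma 2. ∎

The next lemma says that the discount unravels if buyers can cheaply free $n$ of their bids, where $1\le n<B$. Fix a state. As a function of her recommendation, each buyer chooses a set $X_i$ of at most $B-n$ **checkpoints**. These are positive multiples of $u$ that exceed neither her recommended total quantity nor $r_i-nu$.

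Let $x_i$ be the largest element of $X_i\cup\{0\}$ that is at most $q_i$. Let $c_i$ be her continuation value under obedience. Define
$$\beta=\mathbb E\sum\nolimits_i\big(R(q_i-x_i)+c_i\big),\qquad \psi_n(y)=y^2e^{-10/(ny)},$$
with $\psi_n(y)=0$ for $y\le0$. The function $\psi_n$ is increasing and convex, and its slope on $[0,1]$ is at most $3$.

**Lemma 6.** $\mathbb E\,\psi_n(R)\le2\beta+16n\delta$.

*Proof.* Let $t_i(x)$ be the margin of buyer $i$'s recommended unit at cumulative quantity $x$. For consecutive $x'<x$ in $X_i\cup\{0\}$, form a *rounded bid* of size $x-x'$ and margin $(t_i(x)-2\delta)^+$. Draw an independent exponential variable $\zeta$ of mean one, and set
$$\tau_j=\frac{10}{n\,\big(\zeta-j/(n-j)\big)},\qquad 0\le j<n.$$

The deviator keeps her rounded bids of margin at most $\tau_0$. She bids for one unit at each $\tau_j$ with $j\ge1$, and for all her other units, of which there is at least one, at $\tau_0$. Bids with $\tau_j\notin(0,1]$ are omitted. This uses at most $B$ bids. A buyer with fewer than $n$ units bids nothing.

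We sum the gains of these unilateral deviations over all buyers. Write $y=R-2\delta$.

*Case $\tau_0>y$.* Her first $x_i$ units are kept and have margin at most $y^+$, so they clear. If $q_i'\le q_i$ and she is not the pivot, then $\mu'\ge\mu$ by Lemma 1(c). If $q_i'>q_i$, then some cleared unit either has a margin $\tau_j$ or is the rounded version of a rejected unit. Its margin exceeds $R-3\delta$, so $\mu'\ge\mu-3\delta$. The pivot loses at most $\delta$. The total gain is thus at least
$$-\sum\nolimits_i\big(R(q_i-x_i)+c_i\big)-4\delta.$$

*Case $\tau_0\le y$.* Put $\xi=\zeta-10/(ny)\ge0$ and $j=\lfloor n\xi/(1+\xi)\rfloor$. Convexity of $v\mapsto v/(1-v)$ gives
$$0\le\xi-\frac{j}{n-j}\le\frac{(1+\xi)^2}{n},\qquad\text{hence}\qquad 0\le y-\tau_j\le\frac{y^2(1+\xi)^2}{10}.$$
Each deviator saves at least $(r_i-nu)\tau_j$. Obedience yields at most $(T-R)R+\sum_ic_i$ in total. So the total gain is at least
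$$y^2\Big(1-\frac{(1+\xi)^2}{10}\Big)-(n+2)\delta-\sum\nolimits_ic_i.$$

Given $y>0$, the second case has probability $e^{-10/(ny)}$. Conditional on it, $\xi$ is again exponential, so $\mathbb E(1+\xi)^2=5$. No deviation is profitable, and therefore $\frac12\mathbb E\psi_n(y)\le\beta+(n+4)\delta$. Finally, $\psi_n(R)\le\psi_n(y)+6\delta$. ∎

To apply this with $n=1$, we show that freeing one bid is cheap when later rounds offer little. Let $\varphi_h$ be the maximum of $\mathbb ER$ over all states with $h$ rounds left. Then $\varphi_1=0$ and $c_i\le r_i\varphi_{h-1}$, by Lemma 2. For $\delta<1$, put
$$\gamma=\max\Big\{2\sqrt{\varphi_{h-1}},\ 4/\sqrt{\ln(1/\delta)}\Big\}.$$
Call a recommendation **heavy** if its last bid in clearing order has size at least $\gamma r_i$. Let $A_i$ be the event that buyer $i$ has a heavy recommendation, is not the pivot, and has her last bid rejected.

**Lemma 7.** If $\gamma\le1$, then $\mathbb E\sum_ir_iR\,\mathbf 1_{A_i}\le3\gamma$.

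*Proof.* Let $\Lambda=4/\gamma^2$. Then $\varphi_{h-1}\le1/\Lambda$ and $\delta\le e^{-4\Lambda}$, so $2\delta\le1/\Lambda$. For $\tau\in[\gamma,1]$, let a buyer with a heavy recommendation replace each margin $t$ by $\min\{t^+,\tau\}$. She never loses more than $r_i$.

Suppose she is not the pivot. If all her bids cleared, or if $\tau>R$, then the same units occupy the first $Q$ positions and her quantity is unchanged. She loses nothing, by Lemma 1(c).

If $A_i$ holds and $\tau\le y:=R-2\delta$, all her bids now clear and $\mu'\ge\tau$. She then gains at least
$$(q_i+\gamma r_i)\tau-q_iR-c_i\ge r_i\big(2/\Lambda-(y-\tau)\big).$$

Sum over buyers and integrate against $\Lambda e^{\Lambda\tau}d\tau$ on $[\gamma,1]$. The pivot and the remaining range $y<\tau\le R$ together cost at most $3\delta\Lambda e^\Lambda\le\gamma$. For $y\ge\gamma$, integration by parts gives
$$\int_\gamma^y\big(2/\Lambda-(y-\tau)\big)\Lambda e^{\Lambda\tau}d\tau\ge\int_\gamma^ye^{\Lambda\tau}d\tau\ge y-\gamma.$$
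Since no deviation is profitable, $\mathbb E\sum_ir_i\mathbf 1_{A_i}(R-2\delta-\gamma)^+\le\gamma$. The claim follows from $2\delta\le\gamma$ and $\sum_ir_i\le1$. ∎

**Theorem 4.** There is an absolute constant $C$ such that every MPCE of a $k$-double auction with $B\ge2$ satisfies the following.

1. If $H<\log^*(1/\delta)$, then $\sigma\le C/\log^{(H)}(1/\delta)$.
2. If $\delta$ is below a threshold depending only on $B$, then $\sigma\le C/(B\log B)$ for every $H$.

*Proof.* By Lemma 2, $\sigma\le\varphi_H$.

**Proof of statement 1:** Fix a state with $h\ge2$, and first suppose $\gamma\le1$. Apply Lemma 6 with $n=1$ and the following checkpoints.

- For a heavy recommendation, use the total quantity minus one unit, if this is positive. Unless she is the pivot or $A_i$ holds, $q_i-x_i\le u$.
- For any other recommendation, use the cumulative sizes of all bids except the last. Unless she is the pivot, $q_i-x_i\le\gamma r_i$.

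By Lemma 7, $\beta\le3\gamma+\gamma+2\delta+\varphi_{h-1}\le5\gamma$. Lemma 6 and Jensen's inequality give $\psi_1(\mathbb ER)\le12\gamma$. Since $\psi_1(y)\ge e^{-12/y}$ for $y>0$, we obtain
$$1/\varphi_h\ge\tfrac1{12}\ln\big(1/(12\gamma)\big).$$
This also holds trivially when $\gamma>1$. As $1/\varphi_h\ge1$, there is an absolute $c>0$ with
$$1/\varphi_h\ge c\,\min\big\{\log(1/\varphi_{h-1}),\ \log\log(1/\delta)\big\}.\tag{6}$$

Let $b_h=\log^{(h)}(1/\delta)$. Choose $c'\in(0,1)$ with $c'\le c/2$ and $2c'\log(1/c')\le1$. We claim that $1/\varphi_h\ge c'b_h$ for all $h\le H$. This holds for $h=1$, since $\varphi_1=0$. For $h\ge2$, induction and (6) give $1/\varphi_h\ge c\,(b_h-\log(1/c'))$. This is at least $c'b_h$ if $b_h\ge2\log(1/c')$. Otherwise $c'b_h\le1\le1/\varphi_h$.

**Proof of statement 2:** Let $n=\lfloor B/2\rfloor$. By enlarging $C$, we may assume $n\ge8^4$. As checkpoints, use the admissible numbers among
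$$r_i-nu-\lfloor r_i(a/n)^2\rfloor,\qquad 0\le a<n,$$
where the floor rounds down to whole units. Considering the least $a\le n$ with $r_i(a/n)^2\ge r_i-q_i$ shows that
$$q_i-x_i\le nu+2\sqrt{r_i(r_i-q_i)}/n+r_i/n^2.$$
By Cauchy–Schwarz, these terms sum to at most $n\delta+2\sqrt R/n+1/n^2$. Lemma 5 bounds $\sum_ic_i$, and $2R^{3/2}/n\le R^2n^{-1/2}+Rn^{-3/2}$. Therefore
$$\beta\le2n^{-1/2}\,\mathbb ER^2+2n^{-3/2}\,\mathbb ER+o(1),$$
where $o(1)$ depends only on $B$ and $\delta$ and tends to zero with $\delta$.

Let $R_0=40/(n\ln n)$. Then $\psi_n(R)\ge n^{-1/4}(R^2-R_0^2)$ for all $R\ge0$. Lemma 6 and $n^{1/4}\ge8$ now give
$$(\mathbb ER)^2\le\mathbb ER^2\le2R_0^2+8n^{-5/4}\,\mathbb ER+o(1).$$
Hence $\mathbb ER\le\sqrt2R_0+8n^{-5/4}+o(1)$, which is $O(1/(B\log B))$ for small enough $\delta$. ∎

The markets of Theorem 2 have $\delta=1/N$, so the two theorems meet.

**Corollary 1.** Consider ACPR, a fixed $B\ge2$, and $N$ buyers with equal demands $d\ge N^2$. Let $\sigma^*$ be the supremum of $\sigma$ over all MPCE.

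1. If $N$ is sufficiently large and $H\ge\log^*N+2$, then $\sigma^*=\Theta(1/(B\log B))$, with absolute constants.
2. If $\log^*N-H\to\infty$, then $\sigma^*\to0$.

## 7 Conclusion

For buyers facing a linear supply curve under ACPR, private recommendations can raise the saving from a vanishing fraction of the bill to a constant one. With $B\ge2$ bids and many equal buyers of at least $N^2$ units each, the best constant is $\Theta(1/(B\log B))$. For fixed $B$, reaching it takes $\log^*N\pm O(1)$ rounds. The ring relies on the price being able to exceed the cheapest rejected ask, which merit order dispatch rules out.

We have not treated selling by prosumers, nonlinear supply or history-dependent mediators. We also do not claim that the rate for Nash equilibria in Theorem 3 is tight.
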